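# The smallest tail bound for sums of independent centered random variables with a given total moment of order δ ∈ (1,2]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a sum of independent centered real random variables whose absolute moments of order $\delta\in(1,2]$ add up to $M$. For every $t>0$, we determine the smallest upper bound on $\mathbb P(S\ge t)$ that depends only on $\delta$, $M$ and $t$, and not on the number of summands. It is the maximum of three elementary functions of $M/t^\delta$. They correspond to a single two-point variable, to many rare positive jumps and to many rare negative jumps. For $\delta<2$ all three are needed. Under the same assumptions, we also find the exact worst-case expected shortfall at every level.

## 1 Introduction

Fix $\delta\in(1,2]$ and $M>0$. Consider independent random variables $Y_1,\dots,Y_n$ with sum $S$ such that
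$$\mathbb E(Y_i)=0\quad(1\le i\le n),\qquad \sum_{i=1}^n\mathbb E(|Y_i|^\delta)\le M.\tag{1}$$
For $t>0$, let $p_n(t)$ be the supremum of $\mathbb P(S\ge t)$ under (1). When $\delta=2$, Cantelli's inequality gives $p_n(t)=M/(M+t^2)$. We look for its counterpart when the variance may be infinite.

The note [1] asks for the smallest tail bound in this setting and gives two estimates. The first, $(2-n^{-1})M/t^\delta$, comes from the inequalities of Markov and von Bahr–Esseen [2]. The second, like the Fuk–Nagaev inequalities [3], uses truncated moments, which (1) does not specify. Pinelis [4] found the best constant in a martingale form of the von Bahr–Esseen inequality. It lowers the factor $2-n^{-1}$, for instance to $1.306\ldots$ when $\delta=3/2$. Such bounds are not exact, and they say nothing when $t^\delta\le M$.

The closest exact results that we know concern nonnegative summands with given means. Samuels' conjecture [5] was proved by Ling [6] and refined by Han and Nie [7]. Its extremal variables have the form of our positive-jump example, but here the summands are unbounded on both sides. Poisson extremizers are also familiar from exact Rosenthal inequalities [8].

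In this paper we compute $\sup_n p_n(t)$ for all $t>0$ and all $\delta\in(1,2]$. In a middle range of thresholds, this also gives $p_n(t)$ for each $n$.

Section 2 contains the theorems and their proofs. Section 3 compares the bounds numerically.

## 2 Results

For $\alpha\in(0,1)$, set
$$\psi_0(\alpha)=\alpha+\alpha^\delta(1-\alpha)^{1-\delta},\qquad \psi_-(\alpha)=\big(\log(1/\alpha)\big)^{1-\delta}.$$
For $\alpha\in(0,1-e^{-1})$, set
$$\psi_+(\alpha)=\frac{\lambda}{(1-\lambda)^\delta},\qquad\text{where }\lambda=-\log(1-\alpha).$$
Each of these functions is an increasing bijection from its domain onto $(0,\infty)$. Define
$$\Phi(x)=\max\left\{\psi_+^{-1}(x),\ \psi_0^{-1}(x),\ \psi_-^{-1}(x)\right\},\qquad x>0.$$
Note that $\psi_-^{-1}(x)=\exp(-x^{-1/(\delta-1)})$.

**Theorem 1.** *Let $\delta\in(1,2]$ and let $Y_1,\dots,Y_n$ be independent and satisfy (1). Then, for every $t>0$,*
$$\mathbb P(S\ge t)\le\Phi(M/t^\delta).$$
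*For every $t$, the right-hand side equals $\sup_n p_n(t)$, even if only identically distributed summands are allowed in the supremum. When the maximum defining $\Phi(M/t^\delta)$ is attained by $\psi_0^{-1}$, we have $p_n(t)=\Phi(M/t^\delta)$ for every $n$.*

**Theorem 2.** *Under the same assumptions, every event $A$ of probability $\alpha\in(0,1)$ satisfies*
$$\mathbb E(S\mid A)\le\left(\frac{M}{\min\{\widetilde\psi_+(\alpha),\psi_0(\alpha),\psi_-(\alpha)\}}\right)^{1/\delta},\qquad \widetilde\psi_+(\alpha)=\Big(\frac{\alpha}{1-\alpha}\Big)^\delta\psi_-(1-\alpha).$$
*For every $\alpha$, this is the smallest bound valid for all $n$.*

Theorem 2 follows from a strengthening of Bessel's inequality (Lemma 1) and an estimate for one variable (Lemma 2). Together they form a level-one inequality in the sense of [9], in $L^q$ and on an arbitrary product space. Theorem 1 requires in addition a lower bound on the overshoot $\mathbb E(S-t)_+$ (Lemma 3). Controlling the overshoot by lowering large summands is in the spirit of [6, 7], although we use no result from those papers.

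**Proof of Theorems 1 and 2.** We establish the two upper bounds, and then their optimality.

**Notation.** Let $q=\delta/(\delta-1)\ge2$. Let $F$ be an event of probability $z\in[1/2,1)$, and put
$$U=\frac1z,\qquad V=U-1,\qquad \Lambda=\log U,\qquad \varphi=\frac\Lambda V,\qquad d=\frac U2,\qquad K_0=\Big(\frac{U}{1+V^{\delta-1}}\Big)^{q-1}.$$
Thus $0<V\le1$, $0<\varphi<1$ and $1/2<d\le1$. We have $V\le V^{\delta-1}\le1$ and, by concavity, $1+V^{\delta-1}\le2d^{\delta-1}$. Hence
$$d^{q-2}\le K_0\le1,\qquad K_0^{1/(q-1)}\ge d.\tag{2}$$
Direct computation gives
$$(K_0V)^{1-\delta}=\psi_0(z),\qquad V^\delta(K_0V)^{1-\delta}=\psi_0(1-z).\tag{3}$$

Set $D_i=1-U\,\mathbb P(F\mid Y_i)$. This is a centered function of $Y_i$ with values in $[-V,1]$. Write
$$v_i=\mathbb E(D_i^2),\qquad B_i=\{D_i\ge d\},\qquad C_i=\{D_i<d\},\qquad \varepsilon_i=\mathbb E(D_i^2\mathbf 1_{B_i}).$$

**Lemma 1.** *We have $\sum_i v_i\le V$ and*
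$$\sum_{i=1}^n\Big[\varphi v_i+(1-\varphi)\Big(1-\frac{v_i}V\Big)\varepsilon_i\Big]\le\Lambda.$$

*Proof.* Let $h=U\,\mathbb P(F\mid Y_1,\dots,Y_n)$ and $h_i=\mathbb E(h\mid Y_i)=1-D_i$. Then $0\le h\le U$ and $\mathbb E(h)=1$. Bessel's inequality gives $\sum_i v_i\le\operatorname{Var}(h)\le V$.

On $B_i$ we have $0\le D_i\le(D_i+v_i)/(1+v_i)$. Therefore $\varepsilon_i\le v_i/(1+v_i)$, that is,
$$a_i:=(1-\varepsilon_i)(1+v_i)-1\ge0.$$

Put $\chi_i=D_i^2\mathbf 1_{B_i}\in[0,1]$. Take independent variables $I_i,Y_i',Y_i''$ for $1\le i\le n$, where $I_i$ is Bernoulli with parameter $\varepsilon_i$. Let $Y_i'$ and $Y_i''$ have densities $(1-\chi_i)/(1-\varepsilon_i)$ and $\chi_i/\varepsilon_i$ with respect to the law of $Y_i$; the second is not needed if $\varepsilon_i=0$. We may realize $Y_i$ as $Y_i''$ if $I_i=1$ and as $Y_i'$ otherwise.

Let $\rho=\prod_i(1-\varepsilon_i)$ and $H=\mathbb E(h\mid Y_1',\dots,Y_n')$. Write $H=H_0+H_1$, where $H_0$ is the contribution of the event that all the $I_i$ vanish. Then
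$$0\le H_0\le U\rho,\qquad 0\le H_1\le U(1-\rho),\qquad \eta:=\mathbb E(H_1)\le\sum_i\eta_i,$$
where $\eta_i=\mathbb E(hI_i)=\mathbb E(\chi_ih_i)$. Expanding the square yields
$$\mathbb E(H^2)\le U\rho(1-\eta)+2U\rho\eta+U(1-\rho)\eta=U\rho+U\eta.$$

Next, $\mathbb E(H\mid Y_i')=(1-\varepsilon_i)h_i(Y_i')+\eta_i$. Its variance is
$$a_i+2\eta_i-\eta_i^2-(1-\varepsilon_i)\mathbb E(\chi_ih_i^2)\ \ge\ a_i+2\eta_i-\mathbb E(\chi_ih_i^2)\ \ge\ a_i+U\eta_i.$$
The first step uses $\eta_i^2\le\varepsilon_i\mathbb E(\chi_ih_i^2)$, and the second uses $h_i\le1-d\le2-U$ on $B_i$. Applying Bessel's inequality to $H$, we get
$$0\le\sum_ia_i\le U\rho-1.$$

Set $\lambda_i=-\log(1-\varepsilon_i)$ and $\lambda=\sum_i\lambda_i$. The last display shows that $\lambda\le\Lambda$. The function $f(x)=x/(e^x-1)$, with $f(0)=1$, is decreasing, so
$$\sum_i\big[\lambda_i+f(\Lambda-\lambda_i)a_i\big]\le\lambda+f(\Lambda-\lambda)(e^{\Lambda-\lambda}-1)=\Lambda.$$
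With $N=(1-\varepsilon_i)U$, we have $a_i=N-1-(V-v_i)N/U$. Hence the $i$-th term equals $\Lambda-(V-v_i)\theta(N)/U$, where
$$\theta(N)=\frac{N\log N}{N-1}=\int_0^1\frac{N\,ds}{1-s+sN}.$$
The function $\theta$ is concave, with $\theta(U)=U\varphi$ and $\theta'(U)=(1-\varphi)/V$. Bounding it by its tangent at $U$ shows that the $i$-th term is at least $\varphi v_i+(1-\varphi)(1-v_i/V)\varepsilon_i$. ∎

**One variable at a time.** Fix $i$ and drop it from the notation. Since $D$ is centered, $\mathbb P(C)>0$. Let $m=-\mathbb E(D\mid C)$, and let $w$ be the unique solution of
$$\mathbb E\big((1-D)(D+w)\mathbf 1_C\big)=0.\tag{4}$$
The left-hand side increases with $w$, and we evaluate it at three points.

- At $w=V$ it is nonnegative.
- At $w=m$ it equals $-\mathbb P(C)\operatorname{Var}(D\mid C)\le0$.
- At $w=v$ it equals $-\mathbb E((1-D)(D+v)\mathbf 1_B)\le0$.

Therefore
$$\max(v,m)\le w\le V.\tag{5}$$
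Define
$$\tau=\frac wV,\qquad \sigma=\frac{(q-1)\tau}{1+(q-2)\tau}\in[\tau,1],\qquad \zeta=\frac{D-d}{1-d}\,\mathbf 1_B,$$
with $\zeta=\mathbf 1_B$ if $d=1$.

**Lemma 2.** *Let $K\in[K_0,1]$ and $\kappa\in[K^{1/q},1]$. Suppose that a random variable $\widehat D$ satisfies*
$$\widehat D=D-(1-\sigma)(1-\kappa)\zeta\ \text{ on }B,\qquad D\le\widehat D\le D+\sigma(1-\kappa)\ \text{ on }C.\tag{6}$$
*Then there is a constant $y$ such that*
$$\mathbb E(|\widehat D-y|^q)\le Kv+(\kappa^q-K)(1-v/V)\varepsilon.$$

*Proof.* If $w=0$, then $D=\widehat D=0$ and we take $y=0$. Assume $w>0$. Put $\gamma=K^{1/(q-1)}$, so that $d\le\gamma\le\kappa$ by (2). Set $y=\sigma(1-\gamma)$, $c=1-y$ and
$$Q(x)=K\Big(cx^2+\frac{wy}{1+w}(1-x)^2\Big)=Kx(x-y)+\frac{Ky}{1+w}(1-x)(x+w).$$
By (4),
$$\mathbb E\big(Q(D)\mathbf 1_C\big)+K\,\mathbb E\big(D(D-y)\mathbf 1_B\big)=Kv.$$
Let $\xi=(1-\sigma)(\kappa^q-K)$. Since $1-\sigma\le1-v/V$, it suffices to prove that
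$$|\widehat D-y|^q\le Q(D)\ \text{ on }C,\qquad |\widehat D-y|^q\le KD(D-y)+\xi D^2\ \text{ on }B.$$

*On $C$, when $\widehat D\le y$.* Here $|\widehat D-y|\le y-D\le V+y$. Writing $y-D=y(1-D)-cD$ and using the Cauchy–Schwarz inequality, we find
$$K(D-y)^2\le(1+y/w)Q(D).$$
It remains to check that $(V+y)^{q-2}(1+y/w)\le K$. The definition of $\sigma$ gives
$$V(1+y/w)=U-\gamma+(q-2)(1-\gamma-y).$$
By the weighted arithmetic–geometric mean inequality,
$$(V+y)^{q-2}\,V(1+y/w)\le(U-\gamma)^{q-1}\le(\gamma V^{\delta-1})^{q-1}=KV,$$
where the second inequality is equivalent to $K\ge K_0$.

*On $C$, when $\widehat D>y$.* Here $0<\widehat D-y\le D-\sigma(\kappa-\gamma)$, so $0<D<d\le\kappa$. It follows that
$$\widehat D-y\le D(1-\sigma+\sigma\gamma/\kappa).$$
Since $(\gamma/\kappa)^q\le\gamma^q/K=\gamma$, convexity gives $(1-\sigma+\sigma\gamma/\kappa)^q\le c$. Also $D^{q-2}\le K$ by (2). Thus $(\widehat D-y)^q\le KcD^2\le Q(D)$.

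*On $B$.* The quantity $\widehat D-y$ is an affine function of $D\in[d,1]$. It equals $d-y\ge0$ at $D=d$, and $\sigma\gamma+(1-\sigma)\kappa$ at $D=1$. (If $d=1$, only the second value occurs.) The desired inequality holds at these endpoints, because
$$(d-y)^q\le Kd(d-y),\qquad \big(\sigma\gamma+(1-\sigma)\kappa\big)^q\le\sigma\gamma K+(1-\sigma)\kappa^q=Kc+\xi.$$
Now $KD(D-y)+\xi D^2$ is a product of two nonnegative affine functions of $D$. As $q\ge2$, its $q$-th root is concave. So the inequality holds on all of $[d,1]$. ∎

Suppose that (6) holds for every $i$, with the same $K$ and $\kappa$, and that $\kappa^q\le K/\varphi$. Lemmas 1 and 2 give
$$\sum_i\mathbb E(|\widehat D_i-y_i|^q)\le\frac K\varphi\,\Lambda=KV.$$
Since the $Y_i$ are centered, Hölder's inequality yields
$$\Big|\sum_{i=1}^n\mathbb E(Y_i\widehat D_i)\Big|\le M^{1/\delta}(KV)^{1/q}.\tag{7}$$

**Upper bound in Theorem 2.** Take $K=\max(K_0,\varphi)$, $\kappa=1$ and $\widehat D_i=D_i$. As $\sum_i\mathbb E(Y_iD_i)=-\mathbb E(S\mid F)$, inequality (7) becomes
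$$|\mathbb E(S\mid F)|^\delta\le M\max(K_0V,\Lambda)^{\delta-1}.$$
If $\alpha\ge1/2$, choose $F=A$. By (3),
$$M\ge|\mathbb E(S\mid A)|^\delta\min\{\psi_0(\alpha),\psi_-(\alpha)\}.\tag{8}$$
If $\alpha<1/2$, choose $F=A^c$, so that $\mathbb E(S\mid F)=-V\,\mathbb E(S\mid A)$. By (3),
$$M\ge|\mathbb E(S\mid A)|^\delta\times\begin{cases}\psi_0(\alpha)&\text{if }K_0\ge\varphi,\\ \widetilde\psi_+(\alpha)&\text{if }K_0<\varphi.\end{cases}\tag{9}$$
This proves the bound in Theorem 2.

**Upper bound in Theorem 1.** Let $A=\{S\ge t\}$ and $\alpha=\mathbb P(A)$. We have $\alpha<1$ because $S$ is centered, and we may assume $\alpha>0$. We must show that $M/t^\delta$ is at least one of $\psi_+(\alpha)$, $\psi_0(\alpha)$, $\psi_-(\alpha)$.

Since $\mathbb E(S\mid A)\ge t$, (8) and (9) settle all cases except
$$\alpha<1/2,\qquad F=\{S<t\},\qquad K_0<\varphi.$$
We assume this from now on, so $z=1-\alpha$ and $zV=\alpha$.

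By (2), $d^{q-2}<\varphi\le e^{-\Lambda/2}$, that is, $(q-2)(\log2-\Lambda)>\Lambda/2$. Since $\Lambda\ge2V/(2+V)$,
$$q-2\ \ge\ \frac{V}{(2+V)\log2-2V}\ \ge\ \frac{V}{1.4-1.3V}=\frac{\alpha}{1.4-2.7\alpha}.\tag{10}$$

We will use the function
$$R(u)=\int_0^1\big(1-(1-u)^s\big)\,ds=1+\frac{u}{\log(1-u)},\qquad 0\le u\le1.$$
The integral shows that its power series $u/2+u^2/12+\cdots$ has nonnegative coefficients. Hence $R$ is convex and increasing, and $R'(u)$ and $(R(u)/u)'$ are nondecreasing. Their values at $1/2$ are $0.6386\ldots$ and $0.1627\ldots$. Thus
$$R(u)\ge u/2,\qquad R'(u)\le0.64,\qquad (R(u)/u)'\le1/6\qquad(0<u\le1/2).\tag{11}$$

The next lemma keeps the earliest of several competing jumps and discards the others. A similar device is used in contention resolution [10].

**Lemma 3.** *Let $I_i$ be independent Bernoulli variables with parameters $b_i=1-e^{-\mu_i}<1$. Let $W_i\ge0$ and $x\in\mathbb R$ be constants, and put $G_i=\mathbb P(\sum_{j\ne i}W_jI_j\ge x)$. Then*
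$$\mathbb E\Big(\sum_iW_iI_i-x\Big)_+\ \ge\ \sum_{i:\,W_i\ge x}b_i(1-\mu_i/6)\,W_i\,R(G_i).$$

*Proof.* If $x\le0$, the left-hand side is at least $\sum_ib_iW_i$, and $R\le1$. So assume $x>0$.

Let $J=\{i:W_i\ge x\}$, and let $I_0$ be the indicator of $\{\sum_{i\notin J}W_iI_i\ge x\}$. For $j\in J\cup\{0\}$, realize $I_j$ as $\mathbf 1_{\{T_j\le1\}}$, where the $T_j$ are independent exponential variables (infinite if the rate is zero).

If some $T_j$ is at most 1, the earliest one corresponds to a contribution of at least $x$ on its own. Therefore
$$\Big(\sum_iW_iI_i-x\Big)_+\ge\sum_{i\in J}W_i\mathbf 1_{\{\min_{j\ne i}T_j<T_i\le1\}}.$$
For $i\in J$, we have $\mathbb P(\min_{j\ne i}T_j\ge s)=(1-G_i)^s$. Hence the $i$-th event has probability
$$\int_0^1\mu_ie^{-\mu_is}\big(1-(1-G_i)^s\big)\,ds.$$
Both $e^{-\mu_is}$ and $(1-(1-G_i)^s)/s$ are nonincreasing in $s$. By Chebyshev's integral inequality for the measure $2s\,ds$, this probability is at least
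$$R(G_i)\int_0^12\mu_ise^{-\mu_is}\,ds=2b_i\Big(\frac1{\mu_i}-\frac1{e^{\mu_i}-1}\Big)R(G_i)\ge b_i(1-\mu_i/6)R(G_i).$$
The last step is the standard inequality $u\coth u\le1+u^2/3$ with $u=\mu_i/2$. Terms with $b_i=0$ vanish. ∎

*Step 1: the overshoot of $S$.* Let
$$g_i(x)=\mathbb P\Big(x+\sum_{j\ne i}Y_j\ge t\Big),\qquad\text{so that}\qquad g_i(Y_i)=z(V+D_i).$$
We view $D_i$ and $\zeta_i$ as functions of $Y_i$. They are nondecreasing, so $B_i$ corresponds to an upper half-line.

Set $b_i=\mathbb P(B_i)=1-e^{-\mu_i}$. Since $D_i$ is centered, $v_i\ge d^2b_i+d^2b_i^2/(1-b_i)$ and $m_i\ge db_i/(1-b_i)$. With (5), this gives
$$\mu_i\le\frac{b_i}{1-b_i}\le\min\Big\{\frac{v_i}{d^2},\,2\alpha\tau_i\Big\}.\tag{12}$$
In particular, $\sum_i\mu_i\le V/d^2=1-(1-2\alpha)^2$. As $e^{x^2-1}\ge2x/e\ge x/2$ for $x\ge0$,
$$\prod_i(1-b_i)\ge\frac{1-2\alpha}2=z(1-d).\tag{13}$$

We now use a new representation, with independent variables $I_i,Y_i',Y_i''$. Here $I_i$ is Bernoulli with parameter $b_i$, while $Y_i'$ and $Y_i''$ have the laws of $Y_i$ given $C_i$ and given $B_i$. Then $Y_i$ can be realized as $Y_i'+W_iI_i$, with $W_i=Y_i''-Y_i'\ge0$. If $b_i=0$, take $W_i=0$.

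Apply Lemma 3 conditionally on all the $Y_j',Y_j''$, with $x=t-\sum_jY_j'$. For fixed $(Y_i',Y_i'')$, both $R(G_i)$ and
$$\mathbf 1_{\{W_i\ge x\}}=\mathbf 1_{\{Y_i''+\sum_{j\ne i}Y_j'\ge t\}}$$
are nondecreasing functions of the remaining variables. By Harris' inequality [11], bounded nondecreasing functions of independent real variables have nonnegative covariance. So it is enough to bound the two conditional means separately.

The conditional mean of $G_i$ is $g_i(Y_i')$. By Jensen's inequality, that of $R(G_i)$ is at least $R(g_i(Y_i'))$. For the indicator, (13) shows that at every point $a$ with $D_i(a)\ge d$,
$$\mathbb P\Big(a+\sum_{j\ne i}Y_j'<t\Big)\le\frac{1-g_i(a)}{\prod_{j\ne i}(1-b_j)}\le\frac{1-D_i(a)}{1-d}=1-\zeta_i(a).$$
We conclude that
$$\mathbb E(S-t)_+\ge\sum_{i:\,b_i>0}b_i(1-\mu_i/6)\,\mathbb E\big((Y_i''-Y_i')\,\zeta_i(Y_i'')\,R(g_i(Y_i'))\big).\tag{14}$$

*Step 2: construction of $\widehat D_i$.* Put
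$$\kappa_0=\frac{V(1-\Lambda)}\Lambda\in(0,1),\qquad K=\max(K_0,\varphi\kappa_0^q),\qquad \kappa=(K/\varphi)^{1/q}.$$
Then $K\in[K_0,1]$ and $\max(\kappa_0,K^{1/q})\le\kappa<1$. Moreover,
$$z(1-\kappa)\le z(1-\kappa_0)=R(\alpha).\tag{15}$$
We construct $\widehat D_i$ satisfying (6) such that the $i$-th term of (14) is at least $z\,\mathbb E(Y_i(D_i-\widehat D_i))$. We drop the index again.

If $b=0$ or $\tau=1$, take $\widehat D=D$. Otherwise set
$$k=(1-\sigma)(1-\kappa)=\frac{(1-\tau)(1-\kappa)}{1+(q-2)\tau},\qquad u=\alpha(1-\tau)>0.$$
By (11) and (12),
$$R(u)\ge(1-\tau)(1-\alpha\tau/3)R(\alpha),\qquad 1-\mu/6\ge1-\alpha\tau/3.$$
By (10), $q-2\ge\alpha/(1.5-\alpha\tau)$, so
$$1+(q-2)\tau\ge(1-2\alpha\tau/3)^{-1}\ge(1-\alpha\tau/3)^{-2}.$$
Combining these estimates with (15), we obtain
$$zk\le(1-\mu/6)R(u).\tag{16}$$

Let $\ell$ be the positive part of the tangent line to $R$ at $u$. It is convex and nondecreasing, and $0\le\ell(s)\le\min\{R(s),0.64s\}$ on $[0,1]$. By (5), $\mathbb E(g(Y'))=z(V-m)\ge u$. Jensen's inequality therefore gives
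$$L:=\mathbb E\big(\ell(g(Y'))\big)\ge R(u)\ge u/2.$$
Define $r=zk\,\ell(g)/L$. Then $\mathbb E(r(Y'))=zk$, and $0\le r\le(1-\mu/6)R(g)$ by (16). Finally, set
$$\widehat D=D-k\zeta\ \text{ on }B,\qquad \widehat D=D+\frac{\mathbb E(\zeta)}{1-b}\,\frac{r(Y)}z\ \text{ on }C.$$
Since $Y''\ge Y'$, the corresponding term of (14) is at least
$$b\,\mathbb E\big((Y''-Y')\zeta(Y'')r(Y')\big)=z\,\mathbb E\big(Y(D-\widehat D)\big).$$

It remains to verify the upper bound on $C$ in (6). Since $\zeta\le D$ on $B$, we have $\mathbb E(\zeta)/(1-b)\le m\le V\tau$. On $C$, we have $g(Y)\le z(V+d)=z(1+3V)/2$. Hence, on $C$,
$$\widehat D-D\le V\tau k\,\frac{0.64\,z(1+3V)/2}{u/2}=\frac{0.64(1+3V)}{q-1}\,\sigma(1-\kappa).$$
The last fraction is at most 1 by (10). Indeed, the inequality $0.64(1+3V)\le1+V/(1.4-1.3V)$ is equivalent to
$$2.496V^2-2.156V+0.504\ge0,$$
and this quadratic has negative discriminant. Thus (6) holds.

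*Step 3: conclusion.* We have $\mathbb E(S\mathbf 1_A)=z\sum_i\mathbb E(Y_iD_i)$. By (14) and Step 2,
$$\alpha t=\mathbb E(S\mathbf 1_A)-\mathbb E(S-t)_+\le z\sum_i\mathbb E(Y_i\widehat D_i).$$
Now (7) gives $Vt\le M^{1/\delta}(KV)^{1/q}$. Using (3) and the definition of $K$, we arrive at
$$\frac M{t^\delta}\ge V^\delta(KV)^{1-\delta}=\min\Big\{\psi_0(\alpha),\frac\Lambda{(1-\Lambda)^\delta}\Big\}=\min\{\psi_0(\alpha),\psi_+(\alpha)\}.$$
This proves the bound in Theorem 1.

**Optimality.** Fix $\alpha\in(0,1)$. Let the $I_i$ be independent Bernoulli variables with parameter $b$, and write $M_n=\sum_i\mathbb E(|Y_i|^\delta)$. In each of the following examples, $\mathbb P(A)=\alpha$.

* *One jump.* Take $n=1$, $b=\alpha$, $Y_1=I_1-\alpha$ and $A=\{I_1=1\}$. On $A$ we have $S=1-\alpha$, and $M_1/(1-\alpha)^\delta=\psi_0(\alpha)$.
* *Rare negative jumps.* Take $(1-b)^n=\alpha$, $Y_i=b-I_i$ and $A=\{\sum_iI_i=0\}$. As $n\to\infty$, both $nb$ and $M_n$ tend to $\log(1/\alpha)$, because $\delta>1$. On $A$ we have $S=nb$, and $M_n/(nb)^\delta\to\psi_-(\alpha)$.
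* *Rare positive jumps.* Take $(1-b)^n=1-\alpha$, $Y_i=I_i-b$ and $A=\{\sum_iI_i\ge1\}$. Both $nb$ and $M_n$ tend to $\lambda=-\log(1-\alpha)$. On $A$ we have $S\ge1-nb$, and $M_n/(1-nb)^\delta\to\psi_+(\alpha)$ if $\lambda<1$. Also $\mathbb E(S\mid A)=nb(1-\alpha)/\alpha$, so $M_n/\mathbb E(S\mid A)^\delta\to\widetilde\psi_+(\alpha)$.

Rescaling these examples shows that Theorem 2 is optimal. It also shows that, for each $\alpha<\Phi(M/t^\delta)$, some identically distributed family satisfies (1) and $\mathbb P(S\ge t)\ge\alpha$. Finally, the first example, completed by zero variables, attains $\psi_0^{-1}(M/t^\delta)$ for every $n$. Theorems 1 and 2 are proved. ∎

**Remark 1.** For $\delta<2$, none of the three terms in $\Phi$ can be omitted.

- As $\alpha\to0$, we have $\psi_+(\alpha)=\alpha+O(\alpha^2)$, $\psi_0(\alpha)=\alpha+(1+o(1))\alpha^\delta$ and $\psi_-(\alpha)/\alpha\to\infty$. So positive jumps are the worst case for large $t$.
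- At $\alpha=1/2$, we have $\psi_0=1<\min(\psi_+,\psi_-)$. So one variable is the worst case for $t$ near $M^{1/\delta}$.
- As $\alpha\to1$, we have $\psi_0(\alpha)-\psi_-(\alpha)\to1$. So negative jumps are the worst case for small $t$.

For $\delta=2$, we have $K_0=1$, and Theorem 1 reduces to Cantelli's inequality.

**Remark 2.** We have $\Phi(x)<\min(x,1)$ for all $x>0$, and $\Phi(1)=1/2$. Thus Theorem 1 is informative at every threshold, and every median of $S$ lies in $[-M^{1/\delta},M^{1/\delta}]$.

**Remark 3.** When one of the two many-jump examples is strictly the worst, Theorem 1 gives the limit of $p_n(t)$ as $n\to\infty$. We do not determine $p_n(t)$ for a fixed $n$ in that case.

## 3 Application

### 3.1 Design of the study

As in [1], we take independent summands with the symmetric Pareto density $\frac{s-1}2|x|^{-s}\mathbf 1_{\{|x|\ge1\}}$. For $1+\delta<s\le3$ the variance is infinite, and
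$$M=\frac{n(s-1)}{s-\delta-1}.$$
We choose $s=3$, $\delta=3/2$ and $n=5000$, so that $M=20000$.

We compare three bounds that use only independence, centering and $M$: the first bound of [1], its improvement through [4], and Theorem 1. Bounds that exploit symmetry or truncated moments, such as the second bound of [1], use more information and may be smaller for this particular law.

### 3.2 Numerical results

In the table, $x=M/t^\delta$. The thresholds are chosen so that $\Phi(x)$ takes round values, and the other entries are rounded.

| $t$ | $x$ | $(2-n^{-1})x$ | $(1.306\ldots)x$ | $\Phi(x)$ | Worst case under (1) |
|---:|---:|---:|---:|---:|:---|
| 15660 | 0.0102 | 0.0204 | 0.0133 | 0.01 | positive jumps |
| 5063 | 0.0555 | 0.1110 | 0.0725 | 0.05 | positive jumps |
| 1370 | 0.3943 | 0.789 | 0.515 | 0.25 | one variable |
| 737 | 1 | $>1$ | $>1$ | 0.50 | one variable |
| 486 | 1.8644 | $>1$ | $>1$ | 0.75 | negative jumps |
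| 348 | 3.0808 | $>1$ | $>1$ | 0.90 | negative jumps |

In the first three rows, Theorem 1 divides the first bound of [1] by a factor between 2 and 3.2. In the last three rows, both earlier bounds exceed 1. For $\delta=3/2$, the worst case changes near the probability levels $0.15$ and $0.64$.
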